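\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,lmodern,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\Ball}{B_2^d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\smax}{smax}

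\title{\textbf{Strongly Convex Zeroth-Order Optimization Below Smoothness Two:
A Superquadratic Lower Bound and Near-Minimax High-Dimensional Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly convex functions of smoothness order $\beta\ge2$, the number of noisy values needed for optimization is quadratic in the dimension $d$. We show that this law stops at $\beta=2$. For $1\le\beta\le2$, consider bounded, strongly convex functions with $(\beta-1)$-H\"older gradient on a known convex body inside the unit ball. All $T$ queries must lie in the body, and each carries independent Gaussian noise. We prove that the minimax expected error on the worst body satisfies
\[
 c\min\Bigl\{1,\Bigl(\frac{d^2}{T}\Bigr)^{\frac{\beta}{\beta+2}},\frac{d^{5/4}}{\sqrt T}\Bigr\}
 \le\overline\cE_\beta(T,d)\le
 C\Bigl(\frac{d^2\log^2(2T)}{T}\Bigr)^{\frac{\beta}{\beta+2}}
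\]
with absolute constants. For each $\beta<2$, the bounds agree within one logarithm when $d^2\le T\le d^{(10-3\beta)/(4-2\beta)}$, and error $\eps$ requires $\Omega(d^{5/2}\eps^{-2})$ values as $\eps\to0$. For $\beta=2$, they agree within one logarithm for all $T\ge d^2$. This removes a factor $\sqrt d$ from the bounds of Hazan--Levy and Ito when the minimizer may lie on the boundary. The lower bound places the hidden-tube construction of Rajaraman and Han inside a strongly convex function. The upper bound samples from a Gaussian of minimal free energy, whose stability follows from a matrix entropy inequality.
\end{abstract}

\noindent\textbf{AI Usage.} This manuscript was produced by an AI system. It has not been refereed or formally verified.

\section{Introduction}\label{sec:intro}

We study the problem
\[
 \min_{x\in K}f(x),
\]
where $K\subset\R^d$ is a known convex body and $f$ is strongly convex with a gradient that is H\"older of order $\beta-1\in[0,1]$. The function need not be defined outside $K$. An algorithm selects $T$ points of $K$ one after another, sees each value with independent $N(0,1)$ noise, and then outputs a point. We ask how its expected objective error must depend on $d$, $T$ and $\beta$, and whether the shape of $K$ can make the problem harder.

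For $\beta>2$ and $K=\R^d$, the answer is known. \citet{zhang2026} prove that the minimax error has order $\min\{1,(d^2/T)^{(\beta-1)/\beta}\}$, so the query complexity is quadratic in $d$ at every such order. They also observe that their global class is empty when $1<\beta<2$, and they mention bounded convex domains as a setting in which that range makes sense. We take up this setting to find out how far their law extends.

Let $\overline\cE_\beta(T,d)$ be the minimax error on the worst convex body in the unit ball; Section~\ref{sec:setup} fixes the normalization. Even at $\beta=2$, the results of \citet{shamir2013}, \citet{hazan2014} and \citet{ito2020} leave the bracket
\begin{equation}\label{eq:bracket}
 \Omega\bigl(d/\sqrt T\bigr)\le\overline\cE_2(T,d)\le\widetilde O\bigl(d^{3/2}/\sqrt T\bigr),\qquad T\ge d^2 .
\end{equation}
There are thus two possible sources of extra dimension cost: the boundary of $K$, and the loss of a Lipschitz gradient.

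Theorem~\ref{thm:main} separates them. The boundary costs at most a logarithm in \eqref{eq:bracket}, whereas the loss of smoothness costs a power of $d$. For $\beta<2$, the number of values needed for a sufficiently small error $\eps$ satisfies
\begin{equation}\label{eq:intro-query}
 c\,\frac{d^2}{\eps^2}\min\bigl\{\eps^{1-2/\beta},\sqrt d\bigr\}
 \le \overline Q_\beta(d,\eps)\le
 C\,d^2\eps^{-1-2/\beta}\log^2(d/\eps).
\end{equation}
When $d\ge\eps^{2-4/\beta}$, the complexity is therefore $d^2\eps^{-1-2/\beta}$ up to logarithms. The corresponding error exponent is $\beta/(\beta+2)$, which differs from the continuation of $(\beta-1)/\beta$. At higher accuracy the dimension cost is at least $d^{5/2}$; we do not prove a matching upper bound there. The $d^{5/2}$ lower bound also holds on $\R^d$ under any concave modulus of continuity for the gradient that is weaker than Lipschitz (Corollary~\ref{cor:modulus}). Table~\ref{tab:comparison} lists the closest results.

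For the lower bound, the obstacle is that a small localized bump cannot use the extra roughness. Its negative curvature must be absorbed by the underlying quadratic, which limits it to the smooth rate. We instead add a perturbation that is itself convex. Following \citet{rajaraman2026}, it reveals the minimizer only inside a thin tube around the graph of a hidden matrix. A shared radial wall hides the matrix from distant queries.

For the upper bound, the obstacle is feasibility. Barrier methods sample from an ellipsoid contained in $K$. A Gaussian that stays in $K$ only with high probability can be nearly $\sqrt d$ times wider, as in a cube. We choose the Gaussian by minimizing a free energy. One update moves both its mean and its covariance, and the covariance has order $d^2$ entries. A matrix entropy inequality shows that the total cost of moving it is of order $d\log T$, within a logarithm of the cost for the mean.

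Section~\ref{sec:setup} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two bounds, and Section~\ref{sec:scope} describes their limits. Routine verifications are in the appendices.

\begin{table}[t]
\centering\small
\caption{Expected error for $T\ge d^2$, with class constants fixed. Regret bounds are divided by $T$, and $q_\beta=\beta/(\beta+2)$.}\label{tab:comparison}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}lccX@{}}
\toprule
Work & Upper bound & Lower bound & Scope\\
\midrule
\citet{agarwal2010} & $\widetilde O((d^2/T)^{1/3})$ & --- & $\beta=1$; fixed inradius\\
\citet{shamir2013} & --- & $\Omega(d/\sqrt T)$ & $\beta=2$\\
\citet{hazan2014} & $\widetilde O(d^{3/2}/\sqrt T)$ & --- & $\beta=2$; every body\\
\citet{ito2020} & $\widetilde O(d/\sqrt T)$ & --- & $\beta=2$; interior minimizer\\
\citet{zhang2026} & \multicolumn{2}{c}{$\Theta_\beta((d^2/T)^{(\beta-1)/\beta})$} & $\beta>2$; $\R^d$\\
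\midrule
\textbf{This paper} & $\widetilde O((d^2/T)^{q_\beta})$ & $\Omega(\min\{(d^2/T)^{q_\beta},\frac{d^{5/4}}{\sqrt T}\})$ & $1\le\beta\le2$; upper bound on every body, lower bound on the ball\\
\bottomrule
\end{tabularx}
\end{table}

\section{Related Works}

\paragraph{Smoothness of order two and higher.}
The budget exponent $(\beta-1)/\beta$ goes back to \citet{polyak1990}. At $\beta=2$, the rate $d/\sqrt T$ follows from \citet{shamir2013} and \citet{akhavan2020} when queries may leave the constraint set. For $\beta>2$, the upper bound of \citet{akhavan2024} is matched by \citet{zhang2026} and by \citet{loginov2026}.

\paragraph{Feasible queries.}
\citet{flaxman2005} and \citet{agarwal2010} shrink the domain to make room for spherical smoothing, and their bounds depend on its inradius. \citet{abernethy2008} sample from ellipsoids defined by a self-concordant barrier. \citet{hazan2014} add the accumulated strong convexity to the barrier, and we borrow this device. \citet{ito2020} reaches the optimal power of $d$ for an interior minimizer and obtains $d^{3/2}$ otherwise.

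\paragraph{General convex objectives.}
Gaussian sampling with an adaptive covariance is used by \citet{lattimore2023} and \citet{fokkema2024}. The latter need $\widetilde O(d^p\eps^{-2})$ values, where $p\in[3,7/2]$ depends on the body. A recent preprint reports an exponent below three on every body \citep{cubic2026}. For $\beta<2$, such bounds improve on our upper bound once $\eps$ is small enough in terms of $d$.

\paragraph{Superquadratic lower bounds.}
\citet{rajaraman2026} show that Lipschitz convex bandits are harder than linear bandits. The hidden tube, its analysis through posterior Fisher information, and the exponent $5/2$ are theirs. \citet{loginov2026} prove bounds with this exponent for smooth convex objectives. Section~\ref{sec:lower} adapts the mechanism to unit strong convexity and a fixed gradient modulus, with a self-contained proof that loses no logarithm.

\paragraph{Tools for the upper bound.}
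Our free energy is the convex objective of Gaussian variational inference \citep{challis2013}. Lemma~\ref{lem:level} is a matrix form of the entropic level-one inequality \citep{impagliazzo2014}, obtained from a result of \citet{tropp2012}. Its use to control a bandit algorithm is, to our knowledge, new. Fitting a wide Gaussian into a convex body is also closely related to the mean-gauge estimate of \citet{bizeul2025}, which our proof does not require.

\section{Problem formulation and main result}\label{sec:setup}

Fix $\beta\in[1,2]$ and put $q_\beta=\beta/(\beta+2)$. The norm $\norm\cdot$ is Euclidean, and $\Ball(r)$ is its closed ball of radius $r$. A convex body is a compact convex set with nonempty interior. The letters $c,C$ denote positive absolute constants that may change between lines.

\begin{definition}[Normalized class]
For a convex body $K\subset\Ball(1)$, let $\cF_\beta(K)$ consist of the $C^1$ functions $f:K\to[-1,1]$ such that, for all distinct $x,y\in K$,
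\begin{align}
 f(y)&\ge f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\norm{y-x}^2,\label{eq:sc}\\
 \norm{\nabla f(x)-\nabla f(y)}&\le3\norm{x-y}^{\beta-1}.\label{eq:holder}
\end{align}
\end{definition}

An algorithm knows $K$, $\beta$ and $T$, and may be randomized and adaptive. At call $t$ it picks $z_t\in K$ and receives $Y_t=f(z_t)+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables. It then outputs $\widehat z\in K$. Set
\[
 \overline\cE_\beta(T,d)=\sup_{K\subset\Ball(1)}\ \inf_{\text{algorithms}}\ \sup_{f\in\cF_\beta(K)}\E\bigl[f(\widehat z)-\min_Kf\bigr].
\]
Let $\cE^\circ_\beta(T,d)$ be the minimax error when $K=\Ball(1)$ and the minimizer is known to lie in $\Ball(1/2)$. Then $\cE^\circ_\beta\le\overline\cE_\beta$. Write $Q^\circ_\beta(d,\eps)$ and $\overline Q_\beta(d,\eps)$ for the least budgets at which these errors are at most $\eps$.

\begin{theorem}[Minimax bounds]\label{thm:main}
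For all $\beta\in[1,2]$ and all integers $d,T\ge1$,
\begin{align}
 \cE^\circ_\beta(T,d)&\ge c\min\bigl\{1,(d^2/T)^{q_\beta},d^{5/4}T^{-1/2}\bigr\},\label{eq:main-lower}\\
 \overline\cE_\beta(T,d)&\le C\min\bigl\{1,(d^2\log^2(2T)/T)^{q_\beta}\bigr\},\label{eq:main-upper}\\
 \cE^\circ_\beta(T,d)&\le C\min\bigl\{1,(d^2/T)^{q_\beta}\bigr\}.\label{eq:main-interior}
\end{align}
The third term in \eqref{eq:main-lower} can be omitted if $\beta=2$, or if $\beta<2$ and $T\le d^{(10-3\beta)/(4-2\beta)}$.
\end{theorem}

The last sentence follows by comparing the three terms. The bound \eqref{eq:main-interior} comes from classical spherical smoothing and is proved in Appendix~\ref{app:classical}.

\begin{corollary}[Query complexity]\label{cor:query}
There is an absolute $\eps_0>0$ such that \eqref{eq:intro-query} holds for all $\beta\in[1,2]$, $d\ge1$ and $0<\eps\le\eps_0$. If also $d\ge\eps^{2-4/\beta}$, then
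\[
 Q^\circ_\beta(d,\eps)=\Theta\bigl(d^2\eps^{-1-2/\beta}\bigr).
\]
\end{corollary}

\begin{proof}
Let $c$ be the constant in \eqref{eq:main-lower} and take $\eps<c$. Then $\cE^\circ_\beta\le\eps$ forces
$T\ge\min\{d^2(c/\eps)^{1/q_\beta},\,c^2d^{5/2}\eps^{-2}\}$, where $1/q_\beta=1+2/\beta\le3$. The upper bounds follow by solving \eqref{eq:main-upper} and \eqref{eq:main-interior} for $T$.
\end{proof}

\section{Superquadratic lower bound}\label{sec:lower}

We first build the hard family, then bound the information in an adaptive transcript, and finally choose the parameters.

Let $n=\lfloor d/2\rfloor\ge16$. Fix a tube width $\delta\in[n^{-1/4},1]$ and an amplitude $\eta\in(0,1]$, and put
\[
 r=\sqrt{\eta/640},\qquad h=\delta r .
\]
The hidden parameter $\vartheta=(W,u)\in\R^{n\times n}\times\R^n$ has independent $N(0,1/n)$ entries. Let $\Pi$ be the projection of $\R^n$ onto the ball of radius $2$, and set $\widetilde u=\Pi u$. Let $\widetilde W$ be the Frobenius projection of $W$ onto $\{\norm{\cdot}_\op\le3\}$. Both projections are $1$-Lipschitz, and they are inactive outside
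\[
 \cB=\{\norm u\ge2\}\cup\{\norm W_\op\ge3\}.
\]
Since $\E\norm u\le1$ and $\E\norm W_\op\le2$, Gaussian concentration gives $\Prob(\cB)\le2e^{-n/2}\le2\delta^2$.

Let $b(x)=\norm x^2$ for $\norm x\le2$ and $b(x)=4\norm x-4$ otherwise. On $\R^n\times\R^n$ define a target, a tube and a wall:
\begin{gather*}
 g_1(x,y)=\delta\bigl(b(x)-2\ip{\widetilde u}{x}+6\bigr),\qquad
 g_2(x,y)=\bigl(\delta^2+\norm{\widetilde Wx-y}^2\bigr)^{1/2},\\
 g_3(x,y)=20\bigl(1+\norm x^2+\norm y^2\bigr)^{1/2}-140 .
\end{gather*}
Let $\psi(s)=(s+1)^2/4$ for $|s|\le1$ and $\psi(s)=\max\{s,0\}$ otherwise, and put $\smax(s,s')=s'+\delta\psi((s-s')/\delta)$. The hard functions on $\R^d$ are
\begin{equation}\label{eq:hard}
 f_\vartheta(z)=\tfrac12\norm z^2+\frac\eta\delta\,g(z/r),\qquad g=\smax\bigl(\smax(g_1,g_2),g_3\bigr).
\end{equation}
We write $r(x,y)$ for the first $2n$ coordinates of $z$. If $d$ is odd, $g$ ignores the last coordinate.

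\begin{lemma}[Admissibility, growth and sensitivity]\label{lem:family}
There are absolute constants $C_0$ and $c_1\in(0,1)$ such that the following hold.
\begin{enumerate}
\item[(i)] Each $f_\vartheta$ is $C^1$ and $1$-strongly convex, its minimizer has norm at most $\sqrt{12\eta}$, and
\[
 \norm{\nabla f_\vartheta(z)-\nabla f_\vartheta(z')}\le\norm{z-z'}+C_0\eta h^{-2}\min\{\norm{z-z'},h\}.
\]
If $\eta\le c_1h^\beta$, then $f_\vartheta$ restricts to a member of $\cF_\beta(\Ball(1))$ with minimizer in $\Ball(1/2)$.
\item[(ii)] For every $z$, we have $f_\vartheta(z)-\min f_\vartheta\ge\eta\norm{\Pi x-\widetilde u}^2-\eta/32$.
\item[(iii)] For every $z$, the map $\vartheta\mapsto f_\vartheta(z)$ is Lipschitz, with $\norm{\nabla_Wf_\vartheta(z)}_\Fr\le13\eta/\delta$ and $\norm{\nabla_uf_\vartheta(z)}\le26\eta$ almost everywhere. Outside $\cB$,
\[
 \nabla_uf_\vartheta(z)=-2\eta\lambda x\quad\text{for some }\ 0\le\lambda\le\mathbf 1\{\norm{Wx-y}\le111\delta\}.
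\]
\end{enumerate}
\end{lemma}

The proof is a direct calculation, given in Appendix~\ref{app:family}. By part (iii), a query is informative about $u$ only if it predicts $Wx$. We now measure knowledge of $W$ and of $u$ with a single matrix.

Fix an algorithm, and allow it to query anywhere in $\R^d$. Let $\E_t$ and $\Prob_t$ denote conditioning on its seed and its first $t$ observations. The posterior density of $\vartheta$ is the Gaussian prior times a positive, bounded, Lipschitz function. Its logarithmic gradient at the true parameter is
\begin{equation}\label{eq:score}
 (S_t,s_t)=-n(W,u)+\sum_{j\le t}\xi_j\bigl(\nabla_Wf_\vartheta(z_j),\nabla_uf_\vartheta(z_j)\bigr).
\end{equation}
Integration by parts under the posterior is valid for Lipschitz vector fields, because the density has Gaussian decay. Define the $n\times n$ matrix
\[
 G_t=I+n^{-2}\,\E_t[S_t^\top S_t]+n^{-1}\,\E_t[s_ts_t^\top].
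\]
Then $G_t\succeq I$ and $G_0=3I$.

\begin{lemma}[Probability of entering the tube]\label{lem:hardy}
If $x,y\in\R^n$ are known at time $t$ and $\tau>0$, then
\[
 \ip{x}{G_t^{-1}x}\;\Prob_t\bigl(\norm{Wx-y}\le\tau\bigr)\le8\tau^2 .
\]
\end{lemma}

\begin{proof}
We follow the usual proof of Hardy's inequality. Assume $x\ne0$, and set
\[
 v=G_t^{-1}x,\quad a=\ip xv,\quad e=Wx-y,\quad \mu=\E_t\bigl[(\norm e^2+\tau^2)^{-1}\bigr].
\]
The vector field $W\mapsto ev^\top/(\norm e^2+\tau^2)$ has divergence
\[
 a\Bigl(\frac n{\norm e^2+\tau^2}-\frac{2\norm e^2}{(\norm e^2+\tau^2)^2}\Bigr)\ge\frac{(n-2)a}{\norm e^2+\tau^2}.
\]
Integrate by parts, apply Cauchy--Schwarz, and use $\E_t\norm{S_tv}^2\le n^2\ip{v}{G_tv}=n^2a$. This gives
\[
 (n-2)a\mu\le-\E_t\frac{\ip e{S_tv}}{\norm e^2+\tau^2}\le n\sqrt{a\mu}.
\]
Hence $a\mu\le4$. The probability in the statement is at most $2\tau^2\mu$.
\end{proof}

\begin{proposition}[Error on the hard family]\label{prop:lower}
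There is an absolute $c_2\in(0,1)$ such that, if $\eta\le c_2d/(\delta\sqrt T)$, every algorithm with $T$ queries in $\R^d$ satisfies $\E[f_\vartheta(\widehat z)-\min f_\vartheta]\ge\eta/32$.
\end{proposition}

\begin{proof}
Let $z$ be query number $t+1$, and abbreviate $D=\nabla_Wf_\vartheta(z)$ and $w=\nabla_uf_\vartheta(z)$. The noise $\xi_{t+1}$ is independent of $\vartheta$ and of the past, so \eqref{eq:score} gives
\[
 \E_tG_{t+1}=G_t+n^{-2}\,\E_t[D^\top D]+n^{-1}\,\E_t[ww^\top].
\]
By concavity of $\log\det$, the bound $G_t\succeq I$, Lemma~\ref{lem:family}(iii) and Lemma~\ref{lem:hardy},
\begin{align*}
 \E_t\log\det G_{t+1}-\log\det G_t
 &\le n^{-2}\,\E_t\norm D_\Fr^2+n^{-1}\,\E_t\ip w{G_t^{-1}w}\\
 &\le\frac{169\eta^2}{\delta^2n^2}+\frac{4\eta^2}{n}\Bigl(8(111\delta)^2+169\,\Prob_t(\cB)\Bigr).
\end{align*}
Since $\delta^4\ge1/n$ and $\Prob(\cB)\le2\delta^2$, the right side has expectation at most $C\eta^2\delta^2/n$. Sum over $t$ and use $d\le3n$. For small enough $c_2$,
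\begin{equation}\label{eq:logdet}
 \E\log\det G_T\le n\log3+Cc_2^2n\le n\log4 .
\end{equation}

Let $\widehat u=\Pi\widehat x$, where $r(\widehat x,\widehat y)$ are the first $2n$ coordinates of the output. Integration by parts and Cauchy--Schwarz give
\[
 \tr G_T^{-1}=-\E_T\ip{u-\widehat u}{G_T^{-1}s_T}\le\bigl(\E_T\norm{u-\widehat u}^2\bigr)^{1/2}\bigl(n\tr G_T^{-1}\bigr)^{1/2}.
\]
Thus $\E_T\norm{u-\widehat u}^2\ge n^{-1}\tr G_T^{-1}\ge(\det G_T)^{-1/n}$. Jensen's inequality and \eqref{eq:logdet} yield $\E\norm{u-\widehat u}^2\ge1/4$. Also
\[
 \E\norm{u-\widetilde u}^2=\E(\norm u-2)_+^2\le\operatorname{Var}\norm u\le1/n\le1/16 .
\]
The triangle inequality in $L^2$ now gives $\E\norm{\widehat u-\widetilde u}^2\ge1/16$, and Lemma~\ref{lem:family}(ii) finishes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main-lower}]
Smooth functions already force
\begin{equation}\label{eq:baseline}
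 \cE^\circ_\beta(T,d)\ge c\min\{1,d/\sqrt T\};
\end{equation}
see Appendix~\ref{app:classical}. This settles $T\le d^2$. For $T>d^2$, put
\[
 R=\min\{(d^2/T)^{q_\beta},d^{5/4}T^{-1/2}\},\qquad \kappa=26/c_1,\qquad \delta=\frac{\kappa d}{R\sqrt T},\qquad \eta=\frac{c_2R}{\kappa}.
\]
If $\delta>1$, then $d/\sqrt T>R/\kappa$ and \eqref{eq:baseline} suffices.

Suppose $\delta\le1$. The second term in $R$ gives $\delta\ge\kappa d^{-1/4}$. Hence $d\ge\kappa^4$, so $n\ge16$, and $\delta\ge n^{-1/4}$. The first term gives $d/\sqrt T\ge R^{1/2+1/\beta}$, so $\delta\ge\kappa R^{1/\beta-1/2}\ge\k\eta^{1/\beta-1/2}$. Therefore $h\ge\eta^{1/\beta}/c_1$, which implies $\eta\le c_1h^\beta$. The family is admissible by Lemma~\ref{lem:family}(i). Since $\eta=c_2d/(\delta\sqrt T)$, Proposition~\ref{prop:lower} gives error at least $c_2R/(32\kappa)$.
\end{proof}

\section{Upper bound on every convex body}\label{sec:upper}

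We prove a regret bound in which the function may change from round to round.

\begin{proposition}[Regret with feasible queries]\label{prop:regret}
For every convex body $K\subset\Ball(1)$, every $\beta\in[1,2]$ and every $T\ge1$, there is an algorithm with the following property. Let $f_1,\dots,f_T\in\cF_\beta(K)$ be fixed in advance, and let query $z_t\in K$ return $f_t(z_t)+\xi_t$. Then, for every $y\in K$,
\[
 \E\sum_{t=1}^T\bigl(f_t(z_t)-f_t(y)\bigr)\le CT\bigl(d^2\log^2(2T)/T\bigr)^{q_\beta}.
\]
\end{proposition}

Taking $f_t=f$ and outputting the average query proves \eqref{eq:main-upper}, since the error also never exceeds $2$. At $\beta=2$, the regret is $O(d\sqrt T\log(2T))$.

\subsection{Stability of the Gaussian free energy}

Throughout, $Z\sim N(0,I_d)$. Let $V:\R^d\to\R$ be convex, with Lipschitz gradient and at least quadratic growth. Its Hessian exists almost everywhere and is bounded. Define
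\begin{equation}\label{eq:free}
 \Psi(V)=\min_{m\in\R^d,\ A\succ0}\ \bigl\{\E V(m+AZ)-\log\det A\bigr\},
\end{equation}
where $A$ is symmetric. The objective is convex, and it diverges at infinity and as $A$ becomes singular. The minimum is therefore attained.

At a minimizer, put $X=m+AZ$ and $\overline H=\E\nabla^2V(X)$. By Stein's identity, stationarity in $A$ reads $\overline HA+A\overline H=2A^{-1}$. This Lyapunov equation has a unique solution $\overline H$, so
\begin{equation}\label{eq:stationary}
 \E\nabla V(X)=0,\qquad\E\nabla^2V(X)=A^{-2}.
\end{equation}
The minimizer is unique, because $-\log\det$ is strictly convex and $\overline H\succ0$. The objective depends only on the law of $m+AZ$. Hence an affine change of variables shifts $\Psi$ by a constant that does not depend on $V$.

The next inequality is what keeps the cost of an update linear in $d$.

\begin{lemma}[Matrix level-one inequality]\label{lem:level}
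Let $H=H(Z)$ be a symmetric $d\times d$ matrix with $0\preceq H\preceq e^LI$ and $\E H=I$. Put $M_i=\E[Z_iH]$. Then $\sum_{i=1}^d\norm{M_i}_\Fr^2\le2dL$.
\end{lemma}

\begin{proof}
For a fixed symmetric matrix $D$ and a random symmetric matrix $U$, Lieb's concavity theorem gives
$\E\tr e^{D+U}\le\tr\exp(D+\log\E e^U)$ \citep[Corollary~3.3]{tropp2012}. Let $\Lambda=\sum_iM_i^2$ and $B=\sum_iZ_iM_i-\Lambda/2$. Since $\E e^{Z_iM_i}=e^{M_i^2/2}$, applying this inequality to one coordinate at a time gives $\E\tr e^B\le d$.

Next, $ab\le a\log a-a+e^b$ for all $a\ge0$ and $b\in\R$. Apply this to each eigenvalue $a$ of $H$ and each eigenvalue $b$ of $B$. Sum with weights equal to the squared inner products of the corresponding eigenvectors. These weights are doubly stochastic, so
\[
 \tr(HB)\le\tr(H\log H-H)+\tr e^B\le(L-1)\tr H+\tr e^B .
\]
The left side has expectation $\tr\Lambda-\frac12\tr\Lambda$. The right side has expectation at most $dL$.
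\end{proof}

\begin{lemma}[Cost of one linear update]\label{lem:step}
Suppose that \eqref{eq:free} is minimized at $(0,I)$ and that $\nabla^2V\preceq e^LI$ with $L\ge2$. Put $M(v)=\E[\ip vZ\nabla^2V(Z)]$. Then $\E\norm{M(Z)}_\Fr^2\le2dL$. Moreover, whenever $\norm\theta\le1/(28\sqrt L)$,
\[
 \Psi(V+\ip\theta\cdot)\ge\Psi(V)-2\norm\theta^2-2\norm{M(\theta)}_\Fr^2-CdL^2\norm\theta^4 .
\]
\end{lemma}

\begin{proof}
Let $H=\nabla^2V(Z)$ and $F(a)=\E V(a+Z)$. Then $\Psi(V)=F(0)$. By \eqref{eq:stationary}, $\nabla F(0)=0$ and $\E H=I$. The first claim is now Lemma~\ref{lem:level}.

For a unit vector $v$, the variable $\ip v{Hv}$ lies in $[0,e^L]$ and has mean one. Its norm with exponent $L/(L-1)$ is therefore at most $e$. H\"older's inequality gives, for any scalar function $\varphi(Z)$,
\begin{equation}\label{eq:holder-H}
 \norm{\E[\varphi H]}_\op\le e\,(\E|\varphi|^L)^{1/L}.
\end{equation}
We have $\nabla^2F(a)=\E[He^{\ip aZ-\norm a^2/2}]$. The degree-$j$ Hermite component of this exponential has second moment $\norm a^{2j}/j!$. By Gaussian hypercontractivity, its norm with exponent $L$ is at most $(\sqrt L\norm a)^j/\sqrt{j!}$. Since $e\sum_{j\ge1}(j!)^{-1/2}<7$, inequality \eqref{eq:holder-H} yields, for $\sqrt L\norm a\le1$,
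\begin{equation}\label{eq:hess-stable}
 \norm{\nabla^2F(a)-I}_\op\le7\sqrt L\norm a,\qquad
 \norm{\nabla^2F(a)-I-M(a)}_\op\le7L\norm a^2 .
\end{equation}
It also gives $\norm{M(v)}_\op\le3\sqrt L\norm v$ for all $v$.

By \eqref{eq:hess-stable}, the map $a\mapsto a-\nabla F(a)-\theta$ is a $\frac12$-contraction of the ball of radius $2\norm\theta$ into itself. Let $a$ be its fixed point, and put $S=\nabla^2F(a)$. Then $\nabla F(a)=-\theta$ and $S\succeq I/2$. Furthermore, $\norm{a+\theta}=\norm{a-\nabla F(a)}\le28\sqrt L\norm\theta^2$, so
\begin{equation}\label{eq:S}
 \norm{S-I+M(\theta)}_\op\le\norm{S-I-M(a)}_\op+\norm{M(a+\theta)}_\op\le CL\norm\theta^2 .
\end{equation}

For any $m$ and $A\succ0$, convexity gives
\[
 V(m+AZ)\ge V(a+Z)+\ip{\nabla V(a+Z)}{m-a+(A-I)Z}.
\]
Take expectations and apply Stein's identity:
\begin{align*}
 \E V(m+AZ)+\ip\theta m-\log\det A
 &\ge F(a)+\ip\theta a-\tr S+\bigl(\tr(SA)-\log\det A\bigr)\\
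 &\ge F(0)-2\norm\theta^2-\bigl(\tr S-d-\log\det S\bigr).
\end{align*}
The second line uses $F(a)\ge F(0)$ and minimizes over $A$. Since $s-1-\log s\le(s-1)^2$ for $s\ge1/2$, the last bracket is at most $\norm{S-I}_\Fr^2$. By \eqref{eq:S}, this is at most $2\norm{M(\theta)}_\Fr^2+CdL^2\norm\theta^4$.
\end{proof}

\subsection{The algorithm}

Put $L=10\log T$. If $T=1$ or $d^2L^2>T$, Proposition~\ref{prop:regret} follows from $|f_t|\le1$. Otherwise $T\ge1000$ and $d\le\sqrt T$, and we set
\[
 \eps=(d^2L^2/T)^{q_\beta}\le1,\qquad\gamma=\frac{\eps}{dL},\qquad N=T^8 .
\]

By John's theorem, we may choose affine coordinates in which $\Ball(1)\subset K\subset\Ball(d)$. For the rest of this section, norms, gradients and projections refer to these coordinates. The original norm becomes $\norm v_P=\ip v{Pv}^{1/2}$. The original diameter of $K$ is at most $2$, so $0\prec P\preceq I$. Condition \eqref{eq:sc} now holds with $\norm\cdot_P$, and \eqref{eq:holder} becomes
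\begin{equation}\label{eq:holder-P}
 \ip{\nabla f_t(x)-\nabla f_t(x')}{v}\le3\norm{x-x'}_P^{\beta-1}\norm v_P .
\end{equation}
Convexity and $|f_t|\le1$ give $\norm{\nabla f_t(0)}\le2$, and hence $\norm{\nabla f_t}\le8$ on $K$. Thus $\overline f_t=f_t\circ\Pi_K$ is $8$-Lipschitz on $\R^d$, where $\Pi_K$ is the projection onto $K$.

Let $K_0=(1-1/T)K$, so that $K_0+\Ball(1/T)\subset K$. Start from $V_1(x)=\frac N2\dist(x,K_0)^2$. Round $t$ has three steps.
\begin{enumerate}
\item Let $(m_t,A_t)$ minimize \eqref{eq:free} for $V_t$. Draw $X_t=m_t+A_tZ_t$ with a fresh standard Gaussian $Z_t$.
\item Query $z_t=\Pi_KX_t$ and receive $Y_t$. Set $\theta_t=\gamma Y_tZ_t$ if this vector has norm at most $1/(28\sqrt L)$, and $\theta_t=0$ otherwise.
\item Set $V_{t+1}(x)=V_t(x)+\ip{\theta_t}{A_t^{-1}(x-m_t)}+\frac\gamma2\norm{x-m_t}_P^2$.
\end{enumerate}
Each $V_t$ is convex and satisfies $\gamma(t-1)P\preceq\nabla^2V_t\preceq2NI$. By \eqref{eq:stationary},
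\begin{equation}\label{eq:A}
 \gamma(t-1)P\preceq A_t^{-2}\preceq2NI .
\end{equation}
From now on, $\E_t$ and $\Prob_t$ condition on the rounds before $t$.

\begin{lemma}[The Gaussian stays in the body]\label{lem:feasible}
In every round $t\le T$,
\[
 \E_t\dist(X_t,K_0)^2\le25T^{-6},\quad m_t\in K,\quad\Prob_t(X_t\notin K)\le25T^{-4},\quad\norm{A_t}_\op\le d+1 .
\]
\end{lemma}

\begin{proof}
We use induction on $t$. Put $\rho^2=\E_t\dist(X_t,K_0)^2$, and let $x$ be the projection of $m_t$ onto $K_0$. Jensen's inequality gives $\norm{m_t-x}\le\rho$. By convexity, Stein's identity and \eqref{eq:stationary},
\[
 \E_tV_t(X_t)-V_t(x)\le\E_t\ip{\nabla V_t(X_t)}{X_t-x}=d .
\]
The function $V_t-V_1$ is a convex quadratic. By \eqref{eq:A}, and because $m_s\in K$ for $s<t$, its gradient at $x$ has norm at most $T(\sqrt{2N}+2d)\le2T\sqrt N$. Since $V_1(x)=0$, we obtain
\[
 \tfrac N2\rho^2-2T\sqrt N\rho\le d .
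\]
Hence $\rho\le5T/\sqrt N=5T^{-3}$. The second and third claims follow from $K_0+\Ball(1/T)\subset K$ and Markov's inequality. Finally, $\norm{A_t}_\op^2\le\E_t\norm{X_t}^2\le(d+\rho)^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:regret}}

Fix $y\in K$ and put $y_0=(1-1/T)y\in K_0$. Convexity gives $f_t(y_0)\le f_t(y)+2/T$.

\paragraph{The free energy decreases slowly.}
The function $z\mapsto V_t(m_t+A_tz)$ has optimal Gaussian $N(0,I)$. Its Hessian is at most $2N(d+1)^2I\preceq T^{10}I=e^LI$, so Lemma~\ref{lem:step} applies to it. The quadratic term in step 3 can only increase $\Psi$. Given the past and $Z_t$, the second and fourth moments of $Y_t$ are at most $2$ and $10$. Therefore
\[
 \Psi(V_t)-\E_t\Psi(V_{t+1})\le4\gamma^2d+8\gamma^2dL+C\gamma^4d^3L^2\le C\gamma^2dL,
\]
where we used $\gamma dL\le1$.

Lemma~\ref{lem:feasible} gives $\Psi(V_1)\ge-d\log(d+1)\ge-dL$. Testing \eqref{eq:free} with $(y_0,N^{-1/2}I)$ gives $\Psi(V_{T+1})\le V_{T+1}(y_0)+d+\frac d2\log N\le V_{T+1}(y_0)+2dL$. Since $V_1(y_0)=0$, summing over rounds yields
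\begin{equation}\label{eq:linear-regret}
 \E\sum_{t=1}^T\Bigl(\gamma^{-1}\ip{\theta_t}{A_t^{-1}(m_t-y_0)}-\tfrac12\norm{m_t-y_0}_P^2\Bigr)\le\frac{3dL}\gamma+C\gamma dLT .
\end{equation}

\paragraph{Truncation is negligible.}
Stein's identity gives $\E_t[Y_tZ_t]=A_t\E_t\nabla\overline f_t(X_t)$. Put $\zeta_t=|Y_t|\norm{Z_t}/\sqrt d$. Since $q_\beta\ge1/4$, we have $\eps\le\sqrt{dL}\,T^{-1/4}$. Truncation therefore requires
\[
 \zeta_t>\frac{\sqrt{dL}}{28\eps}\ge\frac{T^{1/4}}{28}.
\]
Also $\E_t\zeta_t^{25}\le C$, so $\E_t[\zeta_t\mathbf 1\{\zeta_t>T^{1/4}/28\}]\le CT^{-6}$. Finally, $\norm{A_t^{-1}(m_t-y_0)}\le CdT^4$ and $d^{3/2}\le T$. Combining these facts,
\begin{equation}\label{eq:trunc}
 \gamma^{-1}\E_t\ip{\theta_t}{A_t^{-1}(m_t-y_0)}\ge\E_t\ip{\nabla\overline f_t(X_t)}{m_t-y_0}-C/T .
\end{equation}

\paragraph{From gradients to values.}
If $X_t$ lies in the interior of $K$, strong convexity at $X_t$ and \eqref{eq:holder-P} give
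\begin{multline*}
 \ip{\nabla\overline f_t(X_t)}{m_t-y_0}+\ip{\nabla f_t(m_t)}{X_t-m_t}\\
 \ge f_t(z_t)-f_t(y_0)+\tfrac12\norm{X_t-y_0}_P^2-3\norm{X_t-m_t}_P^\beta .
\end{multline*}
Outside $K$, this inequality fails by at most $C(d+\dist(X_t,K_0))^2$. By Lemma~\ref{lem:feasible}, the expected failure is at most $C/T$. The second term on the left has mean zero, and $\E_t\norm{X_t-y_0}_P^2\ge\norm{m_t-y_0}_P^2$. Together with \eqref{eq:linear-regret} and \eqref{eq:trunc}, this shows
\begin{equation}\label{eq:almost}
 \E\sum_{t=1}^T\bigl(f_t(z_t)-f_t(y)\bigr)\le\frac{3dL}\gamma+C\gamma dLT+3\sum_{t=1}^T\E\norm{X_t-m_t}_P^\beta+C .
\end{equation}

By \eqref{eq:A}, $\E_t\norm{X_t-m_t}_P^2=\tr(A_tPA_t)\le d/(\gamma(t-1))$ for $t\ge2$. For $t=1$, the same quantity is at most $9$, because $\norm{X_1-m_1}_P\le2+\dist(X_1,K_0)$. These second moments sum to at most $dL/\gamma$. By Jensen's inequality, the last sum in \eqref{eq:almost} is at most $T(dL/(\gamma T))^{\beta/2}$.

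Our parameters satisfy $\gamma dL=\eps$, $dL/(\gamma T)=\eps^{2/\beta}\le\eps$ and $\eps T\ge1$. Every term in \eqref{eq:almost} is therefore at most $C\eps T$. \qed

\section{Scope and interpretation}\label{sec:scope}

\paragraph{A Lipschitz gradient is the exact threshold.}
The failure of the quadratic law needs neither a bounded domain nor a polynomial loss of smoothness. One can keep the global model and relax only its gradient condition.

\begin{corollary}[Any weaker modulus]\label{cor:modulus}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Consider the $1$-strongly convex $C^1$ functions on $\R^d$ with minimizer in $\Ball(1)$ and
\[
 \norm{\nabla f(x)-\nabla f(y)}\le3\norm{x-y}+\omega(\norm{x-y}).
\]
Let $\cE_\omega(T,d)$ be their minimax error under unrestricted queries. For every $d\ge32$,
\[
 \liminf_{T\to\infty}\sqrt T\,\cE_\omega(T,d)\ge c\,d^{5/4}.
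\]
\end{corollary}

\begin{proof}
Use \eqref{eq:hard} with $\delta=n^{-1/4}$ and $\eta=c_2d/(\delta\sqrt T)$. As $T\to\infty$, both $\eta$ and $h$ tend to zero, while $\eta/h^2=640/\delta^2$ stays fixed. Eventually $12\eta\le1$ and $\omega(h)/h\ge C_0\eta/h^2$. Concavity and monotonicity give $\omega(t)\ge(\omega(h)/h)\min\{t,h\}$. The family then lies in the class by Lemma~\ref{lem:family}(i), and Proposition~\ref{prop:lower} applies.
\end{proof}

Log-Lipschitz gradients are one example. If instead $\omega(t)/t$ is bounded, the gradient is Lipschitz and the known rate $O_\omega(d/\sqrt T)$ applies \citep{akhavan2020}.

\paragraph{Some restriction on the budget is necessary.}
For $\beta<2$ we have $q_\beta<1/2$. In fixed dimension, general convex methods attain $\widetilde O(T^{-1/2})$ \citep{fokkema2024}. The rate $(d^2/T)^{q_\beta}$ therefore cannot be minimax at all budgets. Beyond $T=d^{(10-3\beta)/(4-2\beta)}$ our bounds separate, and we leave open whether $d^{5/4}/\sqrt T$ is attainable.

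\paragraph{What the upper bound assumes.}
It does not depend on the inradius of $K$ or on the position of the minimizer. It does use knowledge of $K$, $\beta$ and $T$. We count queries only, and do not analyze the cost of solving the convex programs \eqref{eq:free}. Optimality refers to the worst body, and particular bodies may be easier.

\section{Conclusion}

The quadratic dimension law for strongly convex zeroth-order optimization extends down to Lipschitz gradients and no further. At that threshold it holds on every convex body with feasible queries, up to logarithms. Below it, the high-dimensional complexity is $d^2\eps^{-1-2/\beta}$ up to logarithms, and the high-accuracy complexity is at least of order $d^{5/2}\eps^{-2}$.

\appendix

\section{Properties of the hard family}\label{app:family}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
The function $\smax$ is convex and $C^1$. Its two partial derivatives are nonnegative, sum to one, and are $(1/\delta)$-Lipschitz. It lies between $\max$ and $\max+\delta$, and it equals $\max$ when its arguments differ by at least $\delta$.

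We first record that
\begin{equation}\label{eq:growth}
 g_1(x,y)\ge\delta\bigl(\norm{\Pi x-\widetilde u}^2+6-\norm{\widetilde u}^2\bigr)\ge2\delta .
\end{equation}
For $\norm x\le2$, the first inequality is an identity. Beyond that radius, $g_1$ is nondecreasing along rays, because $2\norm{\widetilde u}\le4$.

\emph{Part (i).} Each $g_i$ is convex and $20$-Lipschitz, and has a $(20/\delta)$-Lipschitz gradient. By the chain rule, $g$ is convex and $20$-Lipschitz, and has a $(C/\delta)$-Lipschitz gradient. The perturbation in \eqref{eq:hard} therefore has a gradient that is bounded by $20\eta/h$ and is $(C\eta/h^2)$-Lipschitz. This proves strong convexity and the gradient estimate. Since $g\ge0$ and $g(0)=6\delta$, the minimizer $z^\star$ satisfies $\frac12\norm{z^\star}^2\le f_\vartheta(0)=6\eta$.

Take $c_1=\min\{1/C_0,1/52\}$ and suppose $\eta\le c_1h^\beta$. For $0<t\le2$, we have $t\le2t^{\beta-1}$ and $\min\{t,h\}\le t^{\beta-1}h^{2-\beta}$. This gives \eqref{eq:holder} on $\Ball(1)$. On that ball, $0\le f_\vartheta\le\frac12+6\eta+20\eta/h\le1$. Also $12\eta\le1/4$.

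\emph{Part (ii).} The point $z^\circ=(\widetilde u,\widetilde W\widetilde u)$ has squared norm at most $40$. At this point, $g_1=\delta(6-\norm{\widetilde u}^2)\ge2\delta$, $g_2=\delta$ and $g_3<0$. Hence $g=g_1$ there, and
\[
 \min f_\vartheta\le f_\vartheta(rz^\circ)\le20r^2+\eta(6-\norm{\widetilde u}^2).
\]
Everywhere, $f_\vartheta(z)\ge(\eta/\delta)g_1(x,y)$. Subtract, and use \eqref{eq:growth} and $20r^2=\eta/32$.

\emph{Part (iii).} Write $\ell=\norm{(x,y)}$. Then $g_1\le\delta(8\ell+6)$, $g_2\le1+4\ell$ and $g_3\ge20\ell-140$. If $\ell\ge13$, then $g_3\ge\smax(g_1,g_2)+\delta$ for every $\vartheta$. In that case $g=g_3$, which does not depend on $\vartheta$.

If $\ell<13$, the chain rule gives $\norm{\nabla_{\widetilde W}g}_\Fr\le\norm x\le13$ and $\nabla_{\widetilde u}g=-2\delta\lambda x$ with $\lambda\in[0,1]$. The weight $\lambda$ vanishes unless $g_2\le g_1+\delta\le111\delta$. The projections defining $\widetilde W$ and $\widetilde u$ do not increase these gradient norms, and they are locally the identity outside $\cB$. Multiplying by $\eta/\delta$ completes the proof.
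\end{proof}

\section{Two classical bounds in our normalization}\label{app:classical}

\paragraph{Proof of \eqref{eq:baseline}.}
We use the radial family of \citet{zhang2026} at order two. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Let $h^2=\min\{1,d/\sqrt T\}$. For $s\in\{-1,1\}^d$, put
\[
 f_s(z)=\tfrac58\norm z^2-ah\,d^{-1/2}\ip sz\,\chi(\norm z^2/h^2).
\]
The Hessian of the second term has norm at most $a(6\norm{\chi'}_\infty+4\norm{\chi''}_\infty)$. Choose an absolute $a\in(0,1/4]$ that makes this at most $1/4$. Then $I\preceq\nabla^2f_s\preceq\frac32I$, so $f_s\in\cF_\beta(\Ball(1))$ for every $\beta\in[1,2]$. Its minimizer is $\frac45ah\,s/\sqrt d\in\Ball(1/2)$.

Let $s^{(i)}$ be $s$ with sign $i$ reversed. At every point, $\sum_i(f_s-f_{s^{(i)}})^2\le4a^2h^4/d$. By the chain rule, the Kullback--Leibler divergence between neighboring transcripts, averaged over $s$ and $i$, is at most $2a^2Th^4/d^2\le1/8$. Assouad's lemma and Pinsker's inequality then show that the output has at least $3d/8$ wrong signs on average. By strong convexity, each costs at least $8a^2h^2/(25d)$. This proves \eqref{eq:baseline}.

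\paragraph{Proof of \eqref{eq:main-interior}.}
We may assume $T\ge d^2$. Put $h=\frac12(d^2/T)^{1/(\beta+2)}$. For $x\in\Ball(1/2)$, let $f_h(x)$ be the average of $f$ over $x+\Ball(h)$. Then $f_h$ is $1$-strongly convex and $f\le f_h\le f+3h^\beta$.

For $U$ uniform on the unit sphere, $(d/h)(f(x+hU)+\xi)U$ is an unbiased estimate of $\nabla f_h(x)$ \citep{flaxman2005}. Its second moment is at most $\sigma^2=2d^2/h^2$. For a $1$-strongly convex function, $T$ steps of projected stochastic gradient descent with step sizes $2/(t+1)$ and linearly weighted averaging have expected error at most $2\sigma^2/(T+1)$ \citep{lacoste2012}. Apply this to $f_h$ on $\Ball(1/2)$. The error for $f$ is then at most
\[
 3h^\beta+\frac{4d^2}{h^2T}\le C(d^2/T)^{q_\beta}.
\]

\end{document}
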